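\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\ind}{\mathbf 1}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\spr}{\mathrm{sp}}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\bmu}{\overline\mu}
\allowdisplaybreaks

\begin{document}
\title{Thompson Sampling Is Universal: Exact Minimax Regret for Exponential Family Multi-Armed Bandits}
\author{Claude}
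\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far Thompson sampling (TS) can be improved by changing its sampling distribution. Each arm draws a score independently, from a distribution determined by its own empirical mean and number of pulls, and the highest score is played. We show that, for a known horizon $T$, this structure costs nothing to first order. For exponential family rewards with gaps of order $1/\sqrt T$, \emph{every} policy that treats the arms symmetrically is imitated by some sampling distribution, up to $o(T)$ pulls and $o(\sqrt T)$ regret. For means in a compact interval, we also construct a sampling distribution whose worst-case regret is $1+o(1)$ times the exact minimax regret over all policies, as $T\to\infty$ with any fixed number of arms $K$. This distribution does not depend on $K$, and the resulting algorithm is also asymptotically optimal and sub-UCB. The proofs rest on the fact that independent random scores allow the arms to exchange messages, and so to carry out an arbitrary joint decision rule.
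\end{abstract}

\section{Introduction}

In the multi-armed bandit problem, an agent pulls one of $K$ arms in each of $T$ rounds. Arm $i$ pays independent rewards with an unknown mean $\mu_i$. We assume that the rewards come from a known one-parameter exponential family and that the means lie in a known compact interval $\cI$. Let arm $1$ be optimal, let $\Delta_i=\mu_1-\mu_i$, and let $T_i(t)$ count the pulls of arm $i$ up to round $t$. The regret is $R_\mu(T)=\sum_i\Delta_i\EE[T_i(T)]$.

Three benchmarks are standard. An algorithm is \emph{asymptotically optimal} if it attains the constant of \citet{lai1985},
\begin{align}\label{eq:ao}
\limsup_{T\to\infty}\frac{R_\mu(T)}{\log T}\le\sum_{i:\Delta_i>0}\frac{\Delta_i}{\kl(\mu_i,\mu_1)}.
\end{align}
It is \emph{sub-UCB} \citep{lattimore2018} if, with $V$ the largest reward variance,
\begin{align}\label{eq:subucb}
R_\mu(T)\le C\sum_{i:\Delta_i>0}\Big(\Delta_i+\frac{V\log T}{\Delta_i}\Big)\qquad\text{for all }K,T,\mu.
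\end{align}
Finally, its worst-case regret is compared with the \emph{minimax regret}
\[
R^*_K(T)=\inf_\pi\sup_{\mu\in\cI^K}R^\pi_\mu(T),
\]
where $\pi$ ranges over all policies. The term ``minimax optimal'' usually allows an unspecified constant factor in this comparison. Here we ask for the factor $1$.

\citet{jin2022} treat Thompson sampling as a template (Algorithm~\ref{alg:ts}) with one free ingredient, a sampling distribution $\cP(x,n)$ for an arm with empirical mean $x$ and $n$ pulls. It need not be a posterior. Their algorithm ExpTS is asymptotically optimal, sub-UCB, and minimax up to a factor $O(\sqrt{\log K})$. Their second algorithm, ExpTS$^+$, uses the value of $K$ to reduce this factor to $O(1)$, and gives up the sub-UCB property. They ask whether another sampling distribution can meet all three benchmarks.

The template looks restrictive. An arm sees neither the clock nor the other arms, and the arms share no randomness. A general finite-horizon policy can use all of this information. One would therefore expect a lower bound that separates the template from general policies, at least by a constant factor.

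In this paper we show that there is no such separation for long, known horizons. The \textbf{main contributions} are the following.
\begin{itemize}
\item We prove that TS is universal when the gaps are of order $1/\sqrt T$ (Theorem~\ref{thm:universal}). For any symmetric policy, some sampling distribution reproduces the joint law of its pull counts up to $o(T)$. The statement is false if scores are only redrawn when an arm is pulled (Proposition~\ref{prop:frozen}).
\item We construct ScriptTS$^*$, an instance of the template with worst-case regret $(1+o(1))R_K^*(T)$ for every fixed $K$ (Theorem~\ref{thm:minimax}). No policy of any kind has a better leading constant. ScriptTS$^*$ also satisfies \eqref{eq:ao} and \eqref{eq:subucb}, and it does not use $K$. Table~\ref{tab} compares it with earlier algorithms.
\end{itemize}

The main new technique is a way for arms to communicate inside the template (Lemma~\ref{lem:race}). An arm sends a message by holding its score at a certain height for a certain number of pulls. Another arm receives it by drawing, with a small probability, a score just above that height. The pull count of an arm serves as its memory. We show that a bounded number of pulls then suffices to carry out any joint decision based on finite summaries of the arms. The rest of the argument reduces a general policy to boundedly many such decisions.

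These results concern the limits of the template, and the algorithms are not meant for practice. Our distributions depend on $T$, whereas ExpTS and ExpTS$^+$ are anytime. The minimax statement is asymptotic in $T$ for fixed $K$, and we give no rate. In this sense, and not uniformly in $K$, it answers the question of \citet{jin2022}.

\begin{table}[t]
\centering\small
\caption{Guarantees for instances of Algorithm~\ref{alg:ts}. The minimax ratio compares the worst-case regret with $R_K^*(T)$. The first three ratios are uniform in $K$ and $T$, up to an additive term $O(\sum_i\Delta_i)$ in the regret. The last holds as $T\to\infty$ for each $K$.}\label{tab}
\begin{tabular}{lccccl}
\toprule
Algorithm&Asym.\ opt.&Sub-UCB&Minimax ratio&Inputs&Reference\\
\midrule
MOTS-$\mathcal J$ (Gaussian)&yes&no&$O(1)$&$K,T$&\citet{jin2021}\\
ExpTS&yes&yes&$O(\sqrt{\log K})$&none&\citet{jin2022}\\
ExpTS$^+$&yes&no&$O(1)$&$K$&\citet{jin2022}\\
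ScriptTS$^*$&yes&yes&$1+o(1)$&$T$&This paper\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent\textbf{Notations.} We write $[K]=\{1,\dots,K\}$ and $\spr(h)=\max_ih_i-\min_ih_i$. The projection of $x$ onto $\cI$ is $\overline x$. The average of the first $n$ rewards of arm $i$ is $\hmu_{in}$, and $\bmu_{in}$ is its projection. The law of $(T_i(T))_{i\in[K]}$ under a policy $\pi$ is $\cL^\pi_\mu$. The distance $\mathsf W$ between two laws on $\RR^K$ is the infimum of $\EE\|X-X'\|_\infty$ over their couplings. The letter $C$ denotes universal constants.

\section{Related Work}

\citet{agrawal2017} proved that TS with Gaussian posteriors has worst-case regret of order $\sqrt{KT\log K}$. The logarithm can be removed by clipping the samples \citep{jin2021} or by mixing them with the empirical mean \citep{jin2022,jin2023}. Outside the template, AdaUCB \citep{lattimore2018} meets the three benchmarks for Gaussian rewards and a known horizon, using the pull counts of all arms. \citet{qin2025} obtain the guarantees of ExpTS, together with variance adaptivity, by comparing each arm with the empirical leader. All these worst-case bounds lose at least a constant factor. To our knowledge, no instance of the template was known to attain the exact constant.

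The closest work on what local scores can achieve is that of \citet{gore2026}. They prove that horizon-free local indices cannot have polylogarithmic regret if they are recomputed only when an arm is pulled. Thus redrawing every score in every round is essential for TS. We show how much this redrawing can do when the horizon is known. Signalling through actions also appears in multi-player bandits \citep{boursier2019}, where the players observe collisions and have their own memory.

Gaps of order $1/\sqrt T$ are the subject of diffusion approximations \citep{kuang2024}. \citet{adusumilli2025} reduces parametric rewards to Gaussian rewards in this regime, computes Bayes and minimax policies numerically, and finds that they clearly outperform standard TS. We do not claim the Gaussian reduction as new, although we prove the version that we need. We also use the reward queues of \citet{joulani2013}, the reduction to Markov policies of \citet{derman1966}, and the idea of \citet{dvoretzky1951} that continuous observations can replace external randomness. Our screening index is a variant of those of \citet{lai1987} and \citet{menard2017}.

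\section{Preliminary on Exponential Family Distributions}

A \emph{model} consists of a nondegenerate family with densities $\exp(\vartheta x-\Phi(\vartheta))$ with respect to some measure, and a compact interval $\cI$ of positive length. Each point of $\cI$ must be the mean $\Phi'(\vartheta)$ of an interior parameter $\vartheta$. Gaussian rewards with known variance, and Bernoulli, Poisson and exponential rewards, are examples. We write $\nu_\mu$ for the member with mean $\mu$ and $V(\mu)$ for its variance, and we put $V=\max_\cI V(\cdot)$ and $V_0=\min_\cI V(\cdot)>0$.

We have $d\vartheta/d\mu=1/V(\mu)$, and the Kullback--Leibler divergence is $\kl(x,y)=\int_x^y(u-x)/V(u)\,du$. On $\cI$ this gives $\kl(x,y)\ge(x-y)^2/(2V)$ and
\begin{align}\label{eq:three}
\kl(x,z)\ge\kl(x,y)+\frac{(z-y)^2}{2V}\qquad\text{for }x\le y\le z.
\end{align}
Given an interior point $\mu_0$ of $\cI$, the variance-stabilizing map is $\psi(x)=\int_{\mu_0}^xV(\overline u)^{-1/2}du$, for $x\in\RR$.

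\section{Universality of Thompson Sampling}

\begin{algorithm}[t]
\caption{Thompson sampling with sampling distribution $\cP$ \citep{jin2022}}\label{alg:ts}
\begin{algorithmic}[1]
\STATE Pull every arm once.
\FOR{$t=K+1,K+2,\dots$}
\STATE Independently for each arm $i$, draw $\theta_i\sim\cP(\hmu_{in},n)$, where $n=T_i(t-1)$.
\STATE Pull the arm with the largest $\theta_i$, breaking ties by the smallest label.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:ts}, all arms use the same kernel $\cP$ in all rounds. Apart from ties, the algorithm ignores labels. We therefore compare it with \emph{symmetric} policies, meaning those for which permuting the means permutes the law of the pull counts in the same way. Any policy can be symmetrized by relabeling the arms uniformly at random, and this does not increase its worst-case regret.

\subsection{Challenges in Imitating a General Policy}

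Scores rank the arms, but the decisions of a general policy need not come from a ranking. This is a real obstacle for \emph{frozen} index policies. In these, each arm applies a common rule to its own rewards, its private randomness and $T$, and recomputes its score only when it is pulled. Deterministic kernels $\cP$ are a special case.

\begin{proposition}\label{prop:frozen}
Let $K=2$ and let $\mu_0$ be an interior point of $\cI$. There are $L>0$ and symmetric policies $\pi_T$ such that, for all large $T$, every frozen index policy $\pi$ satisfies
\[
\sup_{\max_i|\mu_i-\mu_0|\le L/\sqrt T}\mathsf W(\cL_\mu^\pi,\cL_\mu^{\pi_T})\ge T/15.
\]
\end{proposition}
\begin{proof}
Let $x_1,x_2,x_3$ be $\mu_0-L/\sqrt T$, $\mu_0$ and $\mu_0+L/\sqrt T$. Declare that $x_2$ beats $x_1$, $x_3$ beats $x_2$, and $x_1$ beats $x_3$. The policy $\pi_T$ pulls each arm $\lfloor T/20\rfloor$ times, rounds both averages to the nearest $x_l$, and commits to the winner, breaking ties at random. For large $L$, Chebyshev's inequality gives $\EE[T_2(T)]\ge0.9T$ on each of the instances $(x_1,x_2)$, $(x_2,x_3)$ and $(x_3,x_1)$.

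For a frozen policy, let $\Gamma_l$ be the smallest score of an arm with mean $x_l$ at the counts $1,\dots,\lfloor T/2\rfloor$, and take the $\Gamma_l$ independent. Arm $2$ gets more than $T/2$ pulls only if its smallest score exceeds that of arm $1$. The events $\Gamma_2>\Gamma_1$, $\Gamma_3>\Gamma_2$ and $\Gamma_1>\Gamma_3$ cannot all hold, so one of them has probability at most $2/3$. On the corresponding instance, $\EE[T_2(T)]\le5T/6$.
\end{proof}

The same obstruction applies to any single round of Algorithm~\ref{alg:ts}. We get around it by spreading one decision over many rounds.

\subsection{Sampling Distribution Design}\label{sec:design}

\noindent\textbf{Choice Functions.} Fix an integer $B$ and a finite set of \emph{types}, each with a \emph{rank} in $[B]$. A \emph{choice function} $\varphi$ selects an element $\varphi(S)$ of each nonempty set $S$ of types. Its values on different sets may be unrelated.

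A \emph{type array} for $k\le B$ arms gives arm $i$ a type $c_{ij}$ of rank $j$, for each $j\in[B]$. It has a \emph{collision} if two entries are equal. Start from $j_1=\dots=j_k=1$. While $\sum_ij_i<B$, apply $\varphi$ to the set of current types $\{c_{ij_i}\}_i$ and increase $j_i$ for the selected arm, using the smallest label if several arms have the selected type. We write $J^\varphi$ for the final vector $(j_i)_i$.

\medskip\noindent\textbf{Scripts.} A \emph{script} is a nonempty finite list of distributions on $\RR$, called its steps. Given a script for each type, we define a \emph{race} on a type array. Arm $i$ begins at the first step of the script of $c_{i1}$. In each round, all arms draw independently from their current steps, and the arm with the largest draw advances by one step. An arm that finishes the script of $c_{ij}$ begins the script of $c_{i,j+1}$, while the other arms keep their places. The race ends once $B-k$ scripts have been finished.

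\begin{lemma}\label{lem:race}
Let there be $q-1$ types. For every choice function $\varphi$ and $\delta\in(0,1)$, there are scripts supported in $[0,2q+2]$ with the following property. For every $k\le B$ and every type array without a collision, with probability at least $1-\delta$, each script finished in the race is finished by the arm that $\varphi$ selects from the current types.
\end{lemma}

We describe the scripts here and analyze them in Appendix~\ref{app:race}. Add a dummy type of rank $1$, which no arm holds and which $\varphi$ selects whenever it is offered. Number the types $1,\dots,q$. The script of type $c$ has one \emph{block} for each set $A\ni c$ with $\varphi(A)\ne c$. The dummy type ensures that there is at least one. The blocks are listed in nondecreasing order of the total rank of $A$.

Block $A$ consists of $Q_{|A|}$ \emph{beats}. A beat is one \emph{rest} step, with base $\beta=0$, followed by $D_c$ \emph{call} steps, with base $\beta=c$. At each step of block $A$, the arm draws a variable $\zeta$ that equals $a$ with probability $p_a$ for each $a\in[q]\setminus A$, and equals $0$ otherwise. Its score is
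\begin{align}\label{eq:step}
\max\big\{2\beta,\ (2\zeta+1)\ind\{\zeta>0\}\big\}+\mathrm{Uniform}(0,1).
\end{align}
To define the constants, let $\eta=\delta/(2q+B)$, $N=B2^q$, $Q_{q+1}=1$ and $D_0=0$. For $l=q,\dots,1$, and then for $a=1,\dots,q$, set
\begin{gather*}
Q_l=\big\lceil B\big(N(1+Q_{l+1})+1\big)/\eta\big\rceil,\\
F_a=NQ_1(1+D_{a-1})+1,\qquad p_a=\frac{\eta}{BqF_a},\qquad D_a=\Big\lceil\frac{F_a}{\eta p_a}\Big\rceil.
\end{gather*}
The sequences $Q_l$ and $p_a$ decrease, $D_a$ increases, and $\sum_ap_a\le1$.

\medskip\noindent\textbf{Intuition for the Scripts.} Calls of higher types are both higher and longer. The draw $\zeta=a$ is too low to beat the call of a type above $a$, and too rare to occur during the call of a type below $a$. So it responds to type $a$ alone. An arm in block $A$ is thus waiting for evidence that some type outside $A$ is present. Given that evidence, it passes through the block during a single call. When the true set of types is $S$, every arm that should lose is held up in its block $S$. The arm that should win has no such block.

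\medskip\noindent\textbf{From Scripts to a Sampling Distribution.} Let $m=\lceil T/B\rceil$ and let $M$ be a positive integer. We use the $BM^3$ types
\[
\tau_j(y)=\big(j,\ \lfloor M^2y\rfloor\bmod M^3\big),\qquad j\in[B],\ y\in\RR,
\]
where $j$ is the rank. A type records $y$ modulo $M$ with precision $M^{-2}$. Given $\varphi$ and $\delta$, take the scripts of Lemma~\ref{lem:race} and let $Z$ be their largest length. Note that $Z$ does not depend on $T$. For $n=jm+s$ with $0\le s<m$, define
\begin{align}\label{eq:P}
\cP^{\rm S}(x,n)=\begin{cases}\text{step $s+1$ of the script of }\tau_j(\sqrt m\,\psi(x)),&\text{if $j\in[B]$ and this step exists},\\ \mathrm{Uniform}(2q+3,2q+4),&\text{otherwise}.\end{cases}
\end{align}
In the second case we say that the arm is \emph{running}. A running arm beats every arm that is in a script. So the arm that finishes its script is pulled up to the next multiple of $m$, and then the race resumes. We call Algorithm~\ref{alg:ts} with this distribution ScriptTS.

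\subsection{Analysis of ScriptTS}

\begin{theorem}\label{thm:universal}
Fix a model, an interior point $\mu_0$ of $\cI$, $K\ge2$ and $L>0$. For each $T$, let $\pi_T$ be any symmetric $K$-armed policy. There are sampling distributions $\cP_T$ such that Algorithm~\ref{alg:ts} satisfies
\[
\sup_{\max_i|\mu_i-\mu_0|\le L/\sqrt T}\mathsf W\big(\cL_\mu^{\cP_T},\cL_\mu^{\pi_T}\big)=o(T).
\]
In particular, $|R_\mu^{\cP_T}(T)-R_\mu^{\pi_T}(T)|=o(\sqrt T)$ uniformly over these instances.
\end{theorem}

\begin{remark}
The policies $\pi_T$ may be randomized and may use the whole history. They need not converge as $T$ grows. For example, take any exchangeable prior on these instances, possibly with dependent means. Some sampling distribution then attains the optimal finite-horizon Bayes regret up to $o(\sqrt T)$.
\end{remark}

\section{Exactly Minimax Thompson Sampling}\label{sec:minimax}

Theorem~\ref{thm:universal} does not control the worst case over $\cI^K$. ScriptTS gives at least $m$ pulls to every arm, which is too costly for an arm with a large gap. We therefore add a screening stage. For an integer $b\ge8$ and $T\ge2b^6$, set
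\[
B=b^4,\qquad m=\lceil T/b^4\rceil,\qquad n_0=\lceil T/b^6\rceil,\qquad w=\sqrt{Vb/n_0},\qquad\gamma=b^5/T,
\]
and define the index
\[
U(x,n)=\max\big\{u\in\cI:\ u\ge\overline x,\ \ n\,\kl(\overline x,u)\le(1+1/b)\log(T/n)\big\}.
\]
Let $\theta_0=1+\max\cI$. A sample from $\cP^*_{T,b}(x,n)$ is generated as follows.
\begin{itemize}
\item \emph{Screening}, for $n<n_0$: return $U(x,n)-\theta_0$.
\item \emph{Waiting}, for $n_0\le n<n_0+4$: with probability $\gamma$, \emph{jump} to the value $2q+5$. Otherwise return $\overline x-w-\theta_0$.
\item \emph{Racing}, for $n\ge n_0+4$: sample from $\cP^{\rm S}(x,n)$.
\end{itemize}
Here $\cP^{\rm S}$ uses $\delta=b^{-4}$ and the nearly minimax pair $(M,\varphi)$ of Lemma~\ref{lem:rule}. This pair depends only on $b$ and the model.

\medskip\noindent\textbf{Why the Waiting Steps Are Needed.} Screening scores are negative and racing scores are nonnegative. So the first arm to start racing ends the screening of all arms. The waiting steps hold this arm back until its close competitors have finished screening. The jumps then let those competitors join the race before it begins.

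\begin{theorem}\label{thm:minimax}
Fix a model. There is a sequence $b_T\to\infty$ such that ScriptTS$^*$, which is Algorithm~\ref{alg:ts} with $\cP^*_{T,b_T}$, has the following properties for every $K\ge2$.
\begin{enumerate}
\item It is exactly minimax:
\[
\lim_{T\to\infty}\frac{\sup_{\mu\in\cI^K}R_\mu(T)}{R_K^*(T)}=1.
\]
\item It satisfies the sub-UCB bound \eqref{eq:subucb} with a universal constant.
\item It satisfies the asymptotic bound \eqref{eq:ao} for every $\mu\in\cI^K$.
\end{enumerate}
The sampling distribution does not depend on $K$. For $T<2\cdot8^6$ it may be chosen arbitrarily.
\end{theorem}

\begin{remark}
The proof shows that the numerator and the denominator in part 1 are both $(\kappa_K+o(1))\sqrt{VT}$, where $\kappa_K$ is the same for all models and $\sqrt{K-1}/27\le\kappa_K\le39\sqrt K$. Thus, for long horizons, the factor $\sqrt{\log K}$ can be removed without knowing $K$. If $K$ is known, one may use $b=8$ until $T$ is so large that the ratio in part 1 stays below $2$. By \eqref{eq:finite} below, the worst-case regret is then also $O(\sum_i\Delta_i+\sqrt{VKT\log K})$ for all $K$ and $T$, as it is for ExpTS.
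\end{remark}

\section{Conclusions}

We showed that independent scores, based only on each arm's empirical mean and pull count, can carry out arbitrary joint decisions. As a result, Thompson sampling can imitate every symmetric policy when the gaps are small. It can also attain the exact minimax constant while being sub-UCB and asymptotically optimal. Any worst-case separation between this template and general policies must therefore restrict the sampling distribution, withhold the horizon, or take $T$ small relative to $K$. We do not know whether a horizon-free sampling distribution can match the best worst-case constant of anytime policies.

\appendix

\section{Proof of Lemma \ref{lem:race}}\label{app:race}

At most $B$ scripts are started in a race. Together they contain at most $N$ blocks and $NQ_1$ beats.

The \emph{level} of a round is the largest base among the arms. A round of level $a$ is \emph{stray} if some arm draws $\zeta>a$. Suppose that a round is not stray. If its level is $0$, the largest uniform variable in \eqref{eq:step} wins. If its level is $a\ge1$ and some arm draws $\zeta=a$, then such an arm wins, and we say that it \emph{replies}. Otherwise the unique arm of type $a$ wins. That arm never draws $\zeta=a$ itself, because all its blocks contain $a$.

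A round of level $a\ge1$ is \emph{heard} if some arm is in a block $A$ with $a\notin A$. A \emph{fault} is a stray round, or the $D_a$-th heard round of level $a$ for some $a$.

\paragraph{Bounding the Probability of a Fault:} A round of level $a<q$ uses up a step with base at most $a$. There are at most $NQ_1(1+D_a)<F_{a+1}$ such steps. Each round of level $a$ is stray with conditional probability at most $Bqp_{a+1}=\eta/F_{a+1}$, and rounds of level $q$ are never stray. Hence a stray round occurs with probability at most $q\eta$.

Next, consider the heard rounds of level $a$ up to and including the first stray round. In each of them, some arm draws $\zeta=a$ with conditional probability at least $p_a$. If this happens and the round is not stray, a step with base less than $a$ is used up. So it happens at most $F_a$ times, and the expected number of these heard rounds is at most $F_a/p_a\le\eta D_a$. Markov's inequality and a union bound over $a$ now show that a fault occurs with probability at most $2q\eta$.

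\paragraph{A Heard Call Completes a Block:} Suppose that a round of level $0$ is won by an arm whose type lies outside the current block of some arm. We claim that, before the next round of level $0$, either a block is completed or a fault occurs.

Assume that neither happens. Then the race does not end, so there is a next round of level $0$, and until then all arms keep their types and blocks. Call a type \emph{audible} if it lies outside one of these blocks. Let $a$ be the largest audible type whose arm advances in this interval. It exists by assumption. This arm is at rest at both ends of the interval, so it wins at least $D_a$ call steps. If it won one of them in a round of level $a'>a$, it would have replied. Then $a'$ would be audible, and the arm of type $a'$ would have advanced from its rest step, contrary to the choice of $a$. So there are $D_a$ heard rounds of level $a$, which is a fault. This proves the claim.

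\paragraph{Bounding the Number of Rounds of Level $0$:} A \emph{phase} is a maximal interval in which the set $S$ of current types is constant. There are at most $B$ phases, and $|S|=k$. Fix a phase and let $i^*$ be the arm of type $\varphi(S)$. Its current block $A$ is never $S$.

In each round of level $0$ we name a \emph{helper}. If $S\not\subseteq A$, the helper is an arm with type in $S\setminus A$. Otherwise $|A|>k$, and the helper is $i^*$. The round is \emph{useful} if the helper draws the largest uniform variable. This has conditional probability $1/k\ge1/B$.

Consider the rounds of level $0$ in the phase, up to and including the first fault of the race. Apart from the last of them, each useful round either uses up the rest step of a beat in a block with $|A|>k$, or is followed by the completion of a block before the next round of level $0$. So at most $NQ_{k+1}+N+1$ of them are useful. Their expected total number is therefore at most $B(N(1+Q_{k+1})+1)\le\eta Q_k$. It reaches $Q_k$ with probability at most $\eta$.

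\paragraph{Putting It Together:} With probability at least $1-(2q+B)\eta=1-\delta$, there is no fault and every phase has fewer than $Q_k$ rounds of level $0$. On this event, we show by induction that in a phase with type set $S$, no arm $i\ne i^*$ completes its block $S$.

At the start of the phase, such an arm has taken no step of block $S$. Indeed, either it has just begun its script, or it has not completed the block of the previous phase. That block has smaller total rank, so it comes earlier in the script. Inside block $S$ the arm cannot reply, because every calling type belongs to $S$. It therefore passes rest steps only in rounds of level $0$, and cannot pass all $Q_k$ of them. Since some arm advances in every round, the phase ends, and it must be $i^*$ that finishes its script. \qed

\section{Proof of Theorem \ref{thm:universal}}

\subsection{Proof of the Main Result}

We pass through a \emph{Gaussian batch bandit} with $k$ arms, budget $B\ge k$ and means $h\in\RR^k$. Its observations $X_{ij}\sim\mathcal N(h_i,1)$, for $i\in[k]$ and $j\in[B]$, are independent. Put $Y_{ij}=(X_{i1}+\dots+X_{ij})/j$. A \emph{batch policy} takes one observation from each arm and then chooses $B-k$ more, one at a time. Its final count vector is $J$. It is \emph{shift invariant} if adding one constant to all observations does not change its decisions. A choice function acts on the type array $\tau_j(Y_{ij})$ and gives the counts $J^\varphi$.

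The first lemma turns a bandit policy into a batch policy.

\begin{lemma}\label{lem:replay}
Fix $k\le B$, $H>0$ and an interior point $\mu_0$ of $\cI$. Let $\sigma^2=V(\mu_0)$ and $m=\lceil T/B\rceil$. For all large $T$ and every $k$-armed policy $\pi$, there is a batch policy such that, whenever $\|h\|_\infty\le H$ and $\mu_i=\mu_0+\sigma h_i/\sqrt m$, the law of $mJ$ is within $\mathsf W$-distance $(k+1)m$ of $\cL_\mu^\pi$.
\end{lemma}

The second turns a batch policy into a choice function.

\begin{lemma}\label{lem:finite}
Let $\pi$ be the symmetrization of a batch policy, and let $H,\epsilon>0$. Let $\mathcal D=\{h:\|h\|_\infty\le H\}$. If $\pi$ is shift invariant, we may take $\mathcal D=\{h:\spr(h)\le H\}$ instead. For all large $M$ there is a choice function $\varphi$ on the sets of $k$ types such that, for every $h\in\mathcal D$, a collision has probability at most $\epsilon$, and the laws of $J^\varphi$ and $J$ are within total variation distance $\epsilon$.
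\end{lemma}

The third links the Gaussian types with those used by ScriptTS.

\begin{lemma}\label{lem:clt}
Fix $B,M,Z$ and let $m=\lceil T/B\rceil$. Let arm $i$ have mean $\mu_i^T\in\cI$, and suppose that $\sqrt m\,\psi(\mu_i^T)\to h_i$ modulo $M$. Let $\xi_j$ be the standardized sum of its rewards numbered $(j-1)m+1,\dots,jm$. Then $(\xi_j)_{j\le B}$ converges in law to a standard Gaussian vector. Moreover, with probability tending to $1$,
\[
\tau_j\big(\sqrt m\,\psi(\hmu_{i,jm+s})\big)=\tau_j\big(h_i+(\xi_1+\dots+\xi_j)/j\big)\qquad\text{for all }j\in[B],\ 0\le s\le Z.
\]
\end{lemma}

When the left side does not depend on $s$, we say that the types are \emph{stable}.

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Let $d_T$ be the infimum over $\cP$ of the supremum in the theorem, divided by $T$. It suffices to show that $\limsup_Td_T\le(K+5)/B$ for each $B\ge K$. We work along a subsequence that attains the limit superior. Put $H=L/\sigma$, so that the instances in the theorem correspond to vectors with $\|h\|_\infty\le H$.

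Apply Lemma~\ref{lem:replay} to $\pi_T$ and symmetrize the batch policy. The error remains at most $(K+1)m$, because $\pi_T$ is symmetric. The maps from $h$ to the law of $J$ are equicontinuous in total variation, since the law of the Gaussian array is. By the Arzel\`a--Ascoli theorem, along a further subsequence they are all uniformly within $1/B$ of the map of one fixed symmetrized batch policy. Apply Lemma~\ref{lem:finite} to that policy with $\epsilon=1/B$. Run ScriptTS with the resulting $(M,\varphi)$ and $\delta=1/B$, letting it continue past round $T$.

Condition on the reward sequences, and suppose that the types are stable and have no collision. All arms first run to $m$ pulls. After that, the rounds in which no arm is running form the race of Lemma~\ref{lem:race}. With probability at least $1-1/B$, the algorithm therefore reaches counts in $[mJ_i^\varphi,mJ_i^\varphi+Z]$ for all $i$. Since $T\le Bm\le T+B$, this gives $|T_i(T)-mJ_i^\varphi|\le B+KZ$.

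By Lemma~\ref{lem:clt} and compactness, replacing the actual types by Gaussian types changes probabilities by $o(1)$, uniformly in $h$. We have made four errors of probability at most $1/B$: fixing the batch policy, replacing it by $\varphi$, a collision, and a failed race. Each costs at most $m$ in the distance $\mathsf W$. The total error is at most $(K+5)m+o(T)$, as required. The regret statement follows because all gaps are at most $2L/\sqrt T$.
\end{proof}

\subsection{Proof of Supporting Lemmas}

\subsubsection{Proof of Lemma \ref{lem:replay}}

We first convert one Gaussian observation into $m$ rewards. Let $r\sim\nu_{\mu_0}^{\otimes m}$ have standardized sum $\xi$. By the central limit theorem, $r$ can be coupled with $X\sim\mathcal N(0,1)$ so that $\xi-X\to0$ in probability. We use the conditional law of $r$ given $X$ as a Markov kernel.

On input $\mathcal N(u,1)$, the output of this kernel has density $\EE[e^{uX-u^2/2}\mid r]$ with respect to $\nu_{\mu_0}^{\otimes m}$. The desired law, with mean $\mu=\mu_0+\sigma u/\sqrt m$, has density
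\[
f=\exp\big((\vartheta(\mu)-\vartheta(\mu_0))\sigma\sqrt m\,\xi-m\,\kl(\mu_0,\mu)\big)=\exp\big((u+o(1))\xi-u^2/2+o(1)\big).
\]
Their total variation distance is at most $\EE(e^{uX-u^2/2}-f)_+$. This tends to $0$ uniformly in $|u|\le H$, since the integrand tends to $0$ in probability and is at most $e^{H|X|}$.

The batch policy converts each observation into $m$ rewards and stores them in a queue for that arm. It simulates $\pi$ from the queues, and takes a new observation whenever $\pi$ asks for a reward from an empty queue. It stops when $\pi$ has finished or the budget would be exceeded. For large $T$ we have $T>(B-1)m$, so the whole budget is spent in either case.

Suppose that the converted rewards had exactly the desired law, and let $\pi$ continue to round $T$. No queue ever holds more than $m$ rewards, so $T_i(T)\ge m(J_i-1)$ for all $i$. Since $\sum_iT_i(T)\le m\sum_iJ_i$, it follows that $|T_i(T)-mJ_i|\le km$. The conversion error adds $o(m)$ to the distance, uniformly in $\pi$ and $h$. \qed

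\subsubsection{Proof of Lemma \ref{lem:finite}}

\textbf{Step 1: a Markov policy.} For a count vector $\mathbf j$, let $Y_{\mathbf j}=(Y_{ij_i})_i$. The residuals $(X_{il}-Y_{ij_i})_{i,\,l\le j_i}$ are independent of $Y_{\mathbf j}$, and their law does not depend on $h$. Fix $Y_{\mathbf j}=y$ and integrate over the residuals and the randomness of $\pi$. This gives the probability $\alpha(\mathbf j,y)$ that $\pi$ visits $\mathbf j$, and the probability $\alpha_i(\mathbf j,y)$ that it visits $\mathbf j$ and then chooses arm $i$. Put $g_i=\alpha_i/\alpha$, with $g_i=1/k$ where $\alpha=0$.

The rule $g$ is permutation equivariant, and it is shift invariant if $\pi$ is. Under every $h$, it is the conditional law of the action of $\pi$ given the state $(\mathbf j,Y_{\mathbf j})$. Given the state and the action, the next state has the same law under any policy. By induction, the Markov policy that uses $g$ has the same state law as $\pi$ after each step. In particular it has the same law of $J$.

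\medskip\noindent\textbf{Step 2: a continuous rule.} Let $g^s$ be the convolution of $g$, in the variable $y$, with $\mathcal N(0,s^2I_k)$. It is continuous, has the same symmetries, and converges to $g$ almost everywhere as $s\to0$. The two Markov policies can be coupled so that they differ with probability at most
\[
\sum_{\mathbf j}\EE_h\|g^s(\mathbf j,Y_{\mathbf j})-g(\mathbf j,Y_{\mathbf j})\|_1.
\]
For $\|h\|_\infty\le H$, the densities of $Y_{\mathbf j}$ have an integrable envelope. So the sum tends to $0$ uniformly on $\mathcal D$, where in the shift invariant case we first reduce to $h_1=0$. Fix $s$ so that the sum is at most $\epsilon/2$.

\medskip\noindent\textbf{Step 3: a choice function.} Given $k$ distinct types $(j_i,z_i)$ with $\sum_ij_i<B$, choose representatives $y_i$ of $z_i/M^2$ modulo $M$. For the first form of $\mathcal D$, take them in $[-M/2,M/2)$. For the second, take them with $\spr(y)<M/2$. If this is possible, it determines $y$ up to a common shift. List the types in lexicographic order of $(y_i,j_i)$, and cut $[0,1)$ into consecutive intervals of lengths $g_i^s(\mathbf j,y)$ in that order. Let $\varphi$ select the type whose interval contains $(\sum_iz_i/M)\bmod1$. This does not use the labels of the arms. In all other cases define $\varphi$ arbitrarily.

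Let $M\to\infty$ and take any $h^M\in\mathcal D$. After passing to a subsequence, there are constants $c_M$ such that $h^M-c_M$ converges to some $h$, with $c_M=0$ for the first form of $\mathcal D$. Let $Y^M$ be the array of averages under $h^M$. We claim that
\[
(Y^M-c_M,\ MY^M\bmod1)\ \Longrightarrow\ (Y,\Xi),
\]
where $Y$ is the array under $h$, and $\Xi$ is independent of $Y$ and has independent uniform entries on the circle. Indeed, let $\Sigma$ be the covariance of $Y$, which is nonsingular. At a real vector $t$ and an integer vector $l\ne0$, the joint Fourier transform has modulus $\exp(-\frac12(t+2\pi Ml)^\top\Sigma(t+2\pi Ml))$, which tends to $0$.

The entries of $Y$ are almost surely distinct, so the probability of a collision tends to $0$. With probability tending to $1$, the representatives are within $M^{-2}$ of the true averages, up to a common shift in the second case. Also, $\sum_iz_i/M$ is within $k/M$ of $\sum_iMY^M_{ij_i}$ modulo $1$. The limiting procedure therefore selects an interval using $\sum_i\Xi_{ij_i}\bmod1$.

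Each decision involves an entry of $\Xi$ that no earlier decision has used. So, given $Y$, these sums are independent and uniform, and the limiting procedure is the Markov policy $g^s$. Its decisions are almost surely locally constant in $(Y,\Xi)$, because $g^s$ is continuous. Hence the law of $J^\varphi$ converges to the law of $J$ under $g^s$ and $h$. The latter law is continuous in $h$ and the sequence $h^M$ was arbitrary, so the convergence is uniform on $\mathcal D$. \qed

\subsubsection{Proof of Lemma \ref{lem:clt}}

On $\cI$, third absolute moments are bounded and variances are bounded below, so the first claim is Lyapunov's theorem. The extra $s\le Z$ rewards change $\sqrt m\,\hmu_{i,jm}$ by a quantity that tends to $0$ in probability. The derivative $\psi'$ is uniformly continuous and equals $V(\cdot)^{-1/2}$ on $\cI$. Therefore
\[
\sqrt m\big(\psi(\hmu_{i,jm+s})-\psi(\mu_i^T)\big)-(\xi_1+\dots+\xi_j)/j\to0
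\]
in probability. The second claim follows, since $\tau_j$ has period $M$ and is locally constant outside a set of measure zero. \qed

\section{Proof of the Sub-UCB and Asymptotic Bounds of ScriptTS$^*$}

\subsection{Proof of the Main Results}

Write $U_{in}=U(\hmu_{in},n)$. The following lemma holds for any scripts and any number of arms.

\begin{lemma}\label{lem:screen}
Let $b\ge8$ and $T\ge2b^6$. Then $\PP(\exists n<n_0:U_{1n}<\mu_1)\le8b^{-5}$. Moreover, if $2w\le\epsilon\le\Delta_i/4$ and $d=\kl(\mu_i+\epsilon,\mu_1-\epsilon)$, then
\begin{align}
\PP(\text{arm $i$ ever has $n_0$ pulls})&\le\frac{CbV}{T\epsilon^2},\label{eq:survive}\\
\EE[T_i(T)]&\le1+\Big(1+\frac1b\Big)\frac{\log(e+Td)}{d}+\frac{CbV}{\epsilon^2}.\label{eq:pulls}
\end{align}
\end{lemma}

The sequence chosen in Appendix~\ref{app:minimax} satisfies $b_T\to\infty$ and $b_T^7\le\max\{8^7,\log T\}$. We use nothing else about it here.

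\paragraph{The Sub-UCB Bound:} If $\Delta_i\ge8w$, apply \eqref{eq:pulls} with $\epsilon=\Delta_i/4$. Here $d\ge\Delta_i^2/(8V)$, and $\log(e+Td)/d$ decreases in $d$. If $0<\Delta_i<8w$, then $T_i(T)\le T\le64Tw^2/\Delta_i^2\le64Vb^7/\Delta_i^2$. Together these give
\begin{align}\label{eq:finite}
R_\mu(T)\le\sum_{i:\Delta_i>0}\Big(\Delta_i+CV\,\frac{b^7+\log(e+T\Delta_i^2/V)}{\Delta_i}\Big).
\end{align}
Since $\log(e+Tx)\le\log(e+T)+x$, this implies \eqref{eq:subucb}. For $T<2\cdot8^6$, use $R_\mu(T)\le T\sum_i\Delta_i$.

\paragraph{The Asymptotic Bound:} Fix $\epsilon\in(0,\Delta_i/4]$. We have $w\to0$ and $b_T=o(\log T)$. So \eqref{eq:pulls} gives $\limsup_T\EE[T_i(T)]/\log T\le1/\kl(\mu_i+\epsilon,\mu_1-\epsilon)$. Letting $\epsilon\to0$ proves \eqref{eq:ao}.

\subsection{Proof of Lemma \ref{lem:screen}}

Let $\epsilon\ge0$ and let $a$ range over the numbers $(1+1/b)^l<n_0$ with $l\ge0$. Suppose that $U_{1n}<\mu_1-\epsilon$ for some $n<n_0$ in $[a,(1+1/b)a)$. Then $\bmu_{1n}<\mu_1-\epsilon$ and $a\,\kl(\bmu_{1n},\mu_1-\epsilon)\ge\log(T/(2a))$. By \eqref{eq:three},
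\[
a\,\kl(\bmu_{1n},\mu_1)\ge\log\frac T{2a}+\frac{a\epsilon^2}{2V}.
\]
Lemma~\ref{lem:maximal} and a union bound give
\begin{align}\label{eq:peel}
\PP(\exists n<n_0:U_{1n}<\mu_1-\epsilon)\le\sum_a\frac{2a}Te^{-a\epsilon^2/(2V)}\le\frac{2(b+1)}T\int_0^{n_0}e^{-u\epsilon^2/(2V)}du.
\end{align}
The last step compares each term with the integral over $[a/(1+1/b),a]$, an interval of length $a/(b+1)$. Taking $\epsilon=0$ and using $n_0\le2T/b^6$ proves the first claim.

Now let $2w\le\epsilon\le\Delta_i/4$ and put $x=n_0\epsilon^2/V\ge4b$. Since $T\epsilon^2/V\le b^6x\le x^7$, we have $e^{-x/8}\le CV/(T\epsilon^2)$. Let $\mathcal F$ be the event that $U_{1n}\ge\mu_1-\epsilon$ for all $n<n_0$ and $\bmu_{1n}-w\ge\mu_1-\epsilon$ for all $n\ge n_0$. By \eqref{eq:peel} and Lemma~\ref{lem:maximal},
\[
\PP(\mathcal F^c)\le\frac{8bV}{T\epsilon^2}+e^{-x/8}\le\frac{CbV}{T\epsilon^2}.
\]
On $\mathcal F$, the score of arm $1$ is never below $\mu_1-\epsilon-\theta_0$. So arm $i$ is pulled at a count $1\le n<n_0$ only if $U_{in}\ge\mu_1-\epsilon$. This is impossible when
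\begin{align}\label{eq:stop}
\bmu_{in}\le\mu_i+\epsilon\qquad\text{and}\qquad nd>(1+1/b)\log(T/n).
\end{align}

Take $n=n_0-1\ge n_0/2$. Since $d\ge2\epsilon^2/V$, we have $nd\ge x\ge4b>2\log(2b^6)$, so the second condition holds. The first fails with probability at most $e^{-x/4}$. This proves \eqref{eq:survive}.

The second condition in \eqref{eq:stop} also holds for every $n>(1+1/b)\log(e+Td)/d$, because then $T/n\le Td$. The expected number of counts at which the first condition fails is at most $\sum_{n\ge1}e^{-n\epsilon^2/(2V)}\le2V/\epsilon^2$. Add the initial pull, and add $T$ times the probability that $\mathcal F$ fails or that arm $i$ reaches $n_0$ pulls. This gives \eqref{eq:pulls}. \qed

\section{Proof of the Exact Minimax Optimality of ScriptTS$^*$}\label{app:minimax}

\subsection{Proof of the Main Result}

Define
\[
\kappa_k=\inf_{\text{models}}\ \liminf_{T\to\infty}\frac{R_k^*(T)}{\sqrt{VT}}.
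\]
By Lemma~\ref{lem:known}, $\kappa_k\le39\sqrt k$. Also $\kappa_k\le\kappa_K$ for $k\le K$. To see this, run a $K$-armed policy on $k$ real arms and $K-k$ simulated arms with mean $\min\cI$. Whenever it selects a simulated arm, pull any real arm and ignore the reward. This does not increase the regret.

Let $H=8b^{3/2}\sqrt{V/V_0}$. The next lemma supplies the pair $(M,\varphi)$ used in Section~\ref{sec:minimax}.

\begin{lemma}\label{lem:rule}
Let $B=b^4$. There are $M$ and a choice function $\varphi$ such that, in the Gaussian batch bandit with any $k\le b$ arms and $\spr(h)\le H$, a collision has probability at most $b^{-4}$ and
\[
\EE_h\Big[\sum_i\big(\max_lh_l-h_i\big)J_i^\varphi\Big]\le\kappa_kb^2+6k^2H.
\]
\end{lemma}

Fix $K$ and $b\ge\max\{K,8\}$, and let $T\to\infty$. From now on, constants in $O(\cdot)$ depend only on $K$ and the model, and $o(\cdot)$ refers to $T\to\infty$ with $b$ fixed. Let $\Lambda=\{i:\Delta_i<8w\}$. Let $t_0$ be the first round after which some arm has $n_0+4$ pulls, and let $\cS$ be the set of arms with at least $n_0$ pulls at that time. Arms outside $\cS$ are never pulled again.

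\begin{lemma}\label{lem:join}
With probability at least $1-O(b^{-4})-o(1)$, uniformly in $\mu$, we have $1\in\cS\subseteq\Lambda$, and every arm of $\cS$ has at least $n_0+4$ pulls before any arm has $m$ pulls.
\end{lemma}

\paragraph{Regret Decomposition:} Take horizons and instances $\mu^T$ along which $R_\mu(T)/\sqrt{VT}$ tends to the limit superior of its worst-case value. Put $h_i^T=\sqrt m\,\psi(\mu_i^T)$. Since $V^{-1/2}\le\psi'\le V_0^{-1/2}$,
\begin{align}\label{eq:gap}
\sqrt{V_0/m}\,(h_1^T-h_i^T)\le\Delta_i\le\sqrt{V/m}\,(h_1^T-h_i^T).
\end{align}
Pass to a subsequence on which $\Lambda$ is constant and, for some $h\in\RR^\Lambda$, both $h_i^T-h_1^T\to h_i-h_1$ and $h_i^T\to h_i$ modulo $M$, for all $i\in\Lambda$. Since $m/n_0\to b^2$, we have $0\le h_1-h_i\le H$.

Let $\mathcal E$ be the event that the conclusion of Lemma~\ref{lem:join} holds, the types of the arms in $\Lambda$ are stable and have no collision, and the race among the arms of $\cS$ follows $\varphi$. The race begins when these arms all have $m$ pulls. We may apply Lemma~\ref{lem:race} conditionally on the reward sequences and on the history up to that time. With Lemmas~\ref{lem:clt}, \ref{lem:rule} and \ref{lem:join}, this gives $\PP(\mathcal E^c)=O(b^{-4})+o(1)$. We have
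\[
R_\mu(T)\le\underbrace{\sum_{i\notin\Lambda}\Delta_i\EE[T_i(T)]}_{R_1}+\underbrace{8w\big(T\,\PP(\mathcal E^c)+Kn_0\big)}_{R_2}+\underbrace{\EE\Big[\ind_{\mathcal E}\sum_{i\in\cS}\Delta_iT_i(T)\Big]}_{R_3}.
\]

\paragraph{Bounding Terms $R_1$ and $R_2$:} For $i\notin\Lambda$, put $u=\Delta_i\sqrt{T/V}\ge b^{7/2}$. By \eqref{eq:pulls} with $\epsilon=\Delta_i/4$, arm $i$ contributes at most $\Delta_i+C\sqrt{VT}\,(b+\log(e+u^2))/u$. Hence $R_1/\sqrt{VT}=O(b^{-5/2})+o(1)$. Since $wT\le b^{7/2}\sqrt{VT}$, we also have $R_2/\sqrt{VT}=O(b^{-1/2})+o(1)$.

\paragraph{Bounding Term $R_3$:} For $1\in A\subseteq\Lambda$, let $\ell_A=\sum_{i\in A}(h_1-h_i)J_i^\varphi$, where $\varphi$ acts on the types of the arms in $A$. Then $0\le\ell_A\le BH$. On $\mathcal E$, each $i\in\cS$ has $T_i(T)\le mJ_i^\varphi+Z$, because $Bm\ge T$. By \eqref{eq:gap},
\begin{align}\label{eq:R3}
\frac{R_3}{\sqrt{VT}}\le b^{-2}\sum_{A:\,1\in A\subseteq\Lambda}\EE\big[\ind\{\cS=A\}\ell_A\big]+o(1).
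\end{align}

The set $\cS$ and the types are dependent, since both use the screening rewards. We show that this dependence is weak. For the arms in $\Lambda$, let $\xi$ be the vector of standardized sums of the first $n_0+4$ rewards. Let $\xi'$ be the corresponding vector for the rest of the first batch of $m$ rewards. The pair $(\cS,\xi)$ is independent of $\xi'$ and of the later batches. Pass to a subsequence on which $\cS$ and all these standardized sums converge jointly in law. By Lemma~\ref{lem:clt}, the limit of $\ell_A$ is computed from a Gaussian array whose first observations are
\[
X_{\cdot1}=h+b^{-1}\xi+\sqrt{1-b^{-2}}\,\xi'.
\]

In this limit, put $f_A(\xi)=\PP(\cS=A\mid\xi)$ and $g_A(X_{\cdot1})=\EE[\ell_A\mid X_{\cdot1}]$. Let $r=1+1/b$. The independence just noted and Lemma~\ref{lem:hyper} give
\[
\EE\big[\ind\{\cS=A\}\ell_A\big]=\EE[f_Ag_A]\le\|f_A\|_r\|g_A\|_r\le\PP(\cS=A)^{1/r}(BH)^{1-1/r}(\EE\ell_A)^{1/r}.
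\]
By Lemma~\ref{lem:rule}, $(\EE\ell_A)^{1/r}\le\kappa_Kb^2+6K^2H$, since the right side is at least $1$. H\"older's inequality gives $\sum_A\PP(\cS=A)^{1/r}\le2^{K(1-1/r)}$. So the limit of the right side of \eqref{eq:R3} is at most
\[
(2^KBH)^{1/(b+1)}\big(\kappa_K+6K^2Hb^{-2}\big)=\kappa_K+O(b^{-1/2}).
\]

\paragraph{Putting It Together:} There is a constant $c_K$, depending on $K$ and the model, such that for all $b\ge\max\{K,8\}$ the distribution $\cP^*_{T,b}$ satisfies
\[
\limsup_{T\to\infty}\ \sup_{\mu\in\cI^K}\frac{R_\mu(T)}{\sqrt{VT}}\le\kappa_K+c_Kb^{-1/2}.
\]
Choose increasing thresholds $t_b\ge\exp(b^7)$ such that, for all $T\ge t_b$ and $K\le b$, this supremum is at most $\kappa_K+c_Kb^{-1/2}+1/b$. Let $b_T$ be the largest $b\ge8$ with $t_b\le T$, or $8$ if there is none. Then, for every $K$,
\[
\kappa_K\le\liminf_{T\to\infty}\frac{R_K^*(T)}{\sqrt{VT}}\le\limsup_{T\to\infty}\frac{R_K^*(T)}{\sqrt{VT}}\le\limsup_{T\to\infty}\ \sup_\mu\frac{R_\mu(T)}{\sqrt{VT}}\le\kappa_K.
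\]
Both normalized regrets therefore converge to $\kappa_K$, in every model. Applying this to the Gaussian model of Lemma~\ref{lem:known} gives $\kappa_K\ge\sqrt{K-1}/27>0$. So their ratio tends to $1$, which completes the proof of Theorem~\ref{thm:minimax}. \qed

\subsection{Proof of Supporting Lemmas}

\subsubsection{Proof of Lemma \ref{lem:rule}}

Fix $k\le b$. By the definition of $\kappa_k$ and continuity of the variance, there are a model and an interior point with variance $\sigma^2$ such that $R_k^*(T)<(\kappa_k+b^{-2})\sigma\sqrt T$ for infinitely many $T$. Take a large such $T$ and a policy that meets this bound. Apply Lemma~\ref{lem:replay} in that model, with budget $B-1$ and radius $H+B$. When $\|h\|_\infty\le H+B$ and $\spr(h)\le H$, the resulting batch policy has expected loss
\[
\EE_h\Big[\sum_i\big(\max_lh_l-h_i\big)J_i\Big]\le\frac{R_\mu(T)}{\sigma\sqrt{\lceil T/(B-1)\rceil}}+k(k+1)H\le\kappa_kb^2+1+k(k+1)H.
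\]

We make it shift invariant at the price of one observation. Set $X_{11}$ aside, take another observation of arm $1$ in its place, and run the policy on the observations minus $X_{11}$. Given $X_{11}$, the policy faces the means $h_i-X_{11}$. If $\spr(h)\le H$, these lie in $[-H-B,H+B]$ except with probability at most $1/B$. The extra observation and the exceptional event each add at most $H$ to the expected loss.

Symmetrize this policy and apply Lemma~\ref{lem:finite} with $\epsilon=1/B$, which adds at most $H$ more. Since $H\ge1$, the total is at most $\kappa_kb^2+(k^2+k+4)H\le\kappa_kb^2+6k^2H$. One large $M$ works for all $k\le b$. The resulting functions are defined on sets of different sizes, so they combine into one choice function. We extend it arbitrarily to larger sets. \qed

\subsubsection{Proof of Lemma \ref{lem:join}}

Give each arm an independent coin with success probability $\gamma$ in every round. A waiting arm jumps when its coin succeeds.

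We have $t_0\le K(n_0+4)$. The probability that some arm has four successes by then is at most $K(K(n_0+4)\gamma)^4=K^5b^{-4}+o(1)$. Otherwise, the first arm $i$ to reach $n_0+4$ pulls wins one of its waiting steps without a jump. If $1\notin\cS$, arm $1$ is being screened in that round. So $U_{1n'}\le\bmu_{in}-w$ for some $n'<n_0\le n$. Then either $U_{1n'}<\mu_1$ or $\bmu_{in}\ge\mu_i+w$. By Lemmas~\ref{lem:screen} and \ref{lem:maximal}, these possibilities have total probability at most $8b^{-5}+Ke^{-b/2}$.

Next, \eqref{eq:survive} with $\epsilon=2w$ gives $\PP(\cS\not\subseteq\Lambda)\le CKn_0/T=O(b^{-6})$.

Finally, no arm reaches $m$ pulls in the $m-n_0-5$ rounds after $t_0$. In these rounds, a waiting arm is pulled whenever its coin is the only one that succeeds. For each arm, the number of such rounds is binomial with parameters $m-n_0-5$ and $\gamma(1-\gamma)^{K-1}$. It converges in law to a Poisson variable with mean $b-1/b$. So it is less than $4$ with probability $O(b^{-4})+o(1)$. A union bound completes the proof. \qed

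\section{Useful Inequalities}

\begin{lemma}[Maximal inequality; see \citealp{menard2017}]\label{lem:maximal}
Let $\hmu_n$ be the average of the first $n$ terms of an independent sample from $\nu_\mu$. Let $a>0$ and $x,\mu\in\cI$. If $x\le\mu$, then
\[
\PP(\exists n\ge a:\hmu_n\le x)\le e^{-a\,\kl(x,\mu)}\le e^{-a(x-\mu)^2/(2V)}.
\]
If $x\ge\mu$, the same bounds hold for the event $\{\exists n\ge a:\hmu_n\ge x\}$.
\end{lemma}
The bounds also apply to the projected averages, because projecting onto $\cI$ moves $\hmu_n$ towards $\mu$.

\begin{lemma}[Gaussian hypercontractivity; \citealp{nelson1973}]\label{lem:hyper}
Let $\xi$ and $X$ be jointly Gaussian vectors, each with identity covariance, and with cross-covariance $\rho$ times the identity, where $0\le\rho\le1$. For nonnegative measurable $f$ and $g$,
\[
\EE[f(\xi)g(X)]\le\|f(\xi)\|_{1+\rho}\,\|g(X)\|_{1+\rho}.
\]
\end{lemma}

\begin{lemma}[{\citealp[Theorems 9.1 and 15.2]{lattimore2020}}]\label{lem:known}
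For Gaussian rewards with unit variance, $\cI=[0,1]$ and $T\ge K$,
\[
\sqrt{(K-1)T}/27\le R_K^*(T)\le39\sqrt{KT}+K.
\]
\end{lemma}

\end{document}
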